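# The Limits of Re-Planning in Revenue Maximizing Allocation and Pricing of Cloud Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud service provider with $N$ identical virtual machines and Poisson demand can compute the price curve with the highest expected revenue and recompute it whenever a request arrives. We determine how much revenue this principle loses against the optimal dynamic policy, and how far it improves if every plan also anticipates $k$ future readings of the stock. For a finite price list, a nondegenerate load and any fixed $k\ge0$, re-solving for an exactly optimal plan at every request loses
$$\Theta\Big(\sqrt{\log N}\,(N/\log N)^{2^{-k-1}}\Big),$$
although a simple feedback rule has bounded loss. This is the same order as executing the initial plan unchanged. For $k\geq1$, re-planning just once reduces the loss by a factor of order at least $\log N$. For $k=0$, the worst-case relative loss over finite price lists is $(1+o(1))/\sqrt{2\pi N}$, with or without re-planning. For $k=0$, scarce capacity and a smooth, strictly concave revenue rate, we find the exact coefficient of $\log N$ in the loss. It is positive for exponentially distributed task complexities.

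## I. INTRODUCTION

A cloud service provider (CSP) holds a limited number of virtual machines (VMs), and computational requests of random value reach it one at a time. Each request must be served or refused on arrival. Farooq and Zhu [1] approach this problem in two steps. They first choose a threshold, depending on time only, to maximize the expected revenue from the available VMs. They then make the mechanism adaptive: at each request, the CSP looks up the threshold that belongs to the current time and the current number of VMs.

The first step accounts exactly for random demand, but it ignores the fact that the plan will be revised. Two questions follow. Firstly, does frequent revision recover the revenue that the plan leaves behind? Secondly, if it does not, can the mechanism be repaired by a plan that anticipates a few of its own revisions?

The principle is known in control theory as open-loop feedback, or stochastic model predictive control. Its classical guarantee is that it earns at least as much as the initial plan [3]. Guarantees of this kind for revenue management appear in [4], [5], and a numerical pricing study found open-loop feedback much closer to optimal than re-solving a deterministic model [6]. For plans that are never revised, Ma, Simchi-Levi and Zhao [7] showed that prices should run from high to low and proved tight guarantees against the fluid bound of [2].

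Much more is known about re-solving deterministic fluid models. This has bounded loss in nondegenerate problems [8], [9]. With $M$ solutions, upper bounds with exponent equal or arbitrarily close to $2^{-M}$ are known [8], [10], [11]. Those exponents, and the idea of deferring a correction until roughly the square root of the horizon remains, come from these works. Fluid re-solving can fail because of its implementation [12], because of degeneracy [13], or because of a poor choice among several optima [14]. However, these negative results do not cover plans that are exactly optimal for the stochastic problem. To our knowledge, no tight loss rates were known for re-solving such plans.

In this paper, we obtain such rates. For finite price lists at nondegenerate loads, we find the loss of the best plan with $k$ stock readings, including its leading constant. We then prove that re-solving this plan at every request leaves the order of the loss unchanged, down to the logarithmic factor. Hence no fixed $k$ gives bounded loss. For the plans of [1], we also determine the asymptotic worst case over finite price lists and the logarithmic loss under smooth demand. All of our lower bounds hold even when no VM fails and the arrival rate never changes.

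## II. SYSTEM MODEL

The CSP has $N$ VMs and a horizon of length $T$. Requests form a Poisson process of rate $\lambda$ and have i.i.d. complexities $X$. We normalize the efficiency of a VM to one. If the threshold is $p$, a request with $X\ge p$ receives a VM, provided that one remains, and pays $p$. We identify a price with its *rate* $u=\lambda P(X\ge p)$ and write $r(u)=pu$.

A state $(n,\tau)$ consists of the stock and the remaining time. The optimal expected revenue over all nonanticipating policies is $V^*$, and the *loss* of a policy is $V^*$ minus its expected revenue. Unless stated otherwise, $N\to\infty$ with the load $\rho=N/T$ and all other data fixed. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. We consider two settings.

**Assumption L (price list).** Prices belong to a finite list with distinct positive rates. There are listed rates $\mu<\rho<\nu$ and constants $a,c>0$ such that
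$$d(u)=au+c-r(u)$$
vanishes at $\mu$ and $\nu$ and is positive at every other listed rate.

This says that capacity is scarce and that the fluid linear program has a unique, nondegenerate solution mixing two prices.

**Assumption S (smooth demand).** Every rate in $[0,\lambda]$ is available. The function $r$ is continuous with $r(0)=0$, and it is twice continuously differentiable with $r''<0$ on $(0,\lambda)$. Its maximizer $u^*$ satisfies $0<\rho<u^*<\lambda$.

### A. Allocation & Pricing Rule

A *0-look plan* is a deterministic price curve for the remaining horizon. These are the plans optimized in [1].

For $k\ge1$, a *$k$-look plan* follows a deterministic curve during a first stage of deterministic length $s\in(0,\tau]$. It then reads the stock and continues with a $(k-1)$-look plan that may depend on the reading. In particular, the time of each reading may depend on the earlier ones. We use $k\ge1$ only with finite lists.

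Let $W_k(n,\tau)$ be the largest expected revenue of a $k$-look plan, and put $W_k=W_k(N,T)$. Clearly $W_k\ge W_{k-1}$ in every state.

## III. METHODOLOGY

We begin with plans that are executed without revision. Let $Q_n(h)=P(\mathrm{Poisson}(h)<n)$. If a curve is parametrized by its accumulated rate $h\in[0,H]$, its expected revenue is
$$\int_0^H p(h)\,Q_n(h)\,dh. \tag{1}$$

Reordering the prices within a stage does not change the law of the stock at its end. Since $Q_n$ is strictly decreasing for $n\ge1$, the rearrangement inequality shows that the first stage of every optimal plan posts its prices from high to low, up to a null set (compare [7]). With a finite list, a stage is therefore described by finitely many durations, and optimal plans exist by induction and compactness. A first stage of length zero is never needed, because it only wastes a reading. The *opening rate* of an optimal plan is the smallest rate used in its first stage.

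Put $\alpha_k=2^{-k-1}$ and define, for large $n$,
$$\omega_k(n)=\sqrt{\log n}\,\Big(\frac n{\log n}\Big)^{\alpha_k},\qquad z_k(n)=\sqrt{(1-2\alpha_k)\log\frac n{\log n}}. \tag{2}$$
Note that $\omega_k(n)=\sqrt n\,e^{-z_k(n)^2/2}$. Under Assumption L, let $\kappa=(\nu+\mu)/(\nu-\mu)$ and
$$g(Q)=\min\Big\{aQ,\ \min_u\frac{c(1-Q)+d(u)Q}{u}\Big\},\qquad \gamma=\int_{\mathbb R}g(\Phi(y))\,dy\in(0,\infty).$$
Finally, set
$$\ell_0(n)=\gamma\sqrt n,\qquad \ell_k(n)=\ell_{k-1}\big(\kappa z_k(n)\sqrt n\big). \tag{3}$$
Induction gives $\ell_k\asymp\omega_k$.

**Theorem 1.** *Under Assumption L, for each fixed $k\ge0$,*
$$V^*-W_k=\ell_k(N)\big(1+O(1/\log N)\big).$$
*The rule that posts rate $\nu$ when $n>\rho\tau$, and rate $\mu$ otherwise, has loss $O(1)$.*

*Proof.* See Appendix A. ∎

The first three orders are $N^{1/2}$, $(N\log N)^{1/4}$ and $N^{1/8}(\log N)^{3/8}$. The logarithms do not conflict with the bounds of [8], whose re-solving times are triggered by watching the arrivals. In the following section, we allow the CSP to revise its plan.

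## IV. LIMITS OF THE ADAPTIVE ALLOCATION AND PRICING POLICY

The *re-planning policy* $\Pi_k$ posts, in every state, the opening price of an optimal $k$-look plan for that state. Ties may be broken by any measurable rule. Let $R_k$ be its expected revenue. Thus $\Pi_0$ is the lookup mechanism of [1], with the table filled by exact solutions of the optimization problem posed there.

The policy $\Pi_k$ sees the stock at every request and never uses up its $k$ readings. Nevertheless, its loss has the same order as that of a single plan.

**Theorem 2.** *Under Assumption L, for each fixed $k\ge0$,*
$$V^*-R_k=\Theta(\omega_k(N)).$$

The reason is that re-planning corrects errors in one direction only. An optimal plan holds the high price until the stock is only a safety margin below $\nu\tau$, the expected demand at the low price. If sales then run ahead of expectations, the margin grows, and the next plan removes the gain by raising the price again. If sales fall behind, no rate above $\nu$ is available without cost. Repeating this correction can be worse than making it rarely.

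**Corollary 1.** *Let Assumption L hold and fix $k\ge1$. Follow an optimal $k$-look plan until its first reading, compute a fresh optimal $k$-look plan there, and execute it. This policy has loss $O(\omega_k(N)/\log N)$.*

*Proof.* We use the estimates of Appendix A. By (14), the first stage costs $O(\omega_k(N)/\log N)$, and (12) applies to it. By (12), the continuation off the event $\mathcal E$ also costs $O(\omega_k(N)/\log N)$. On $\mathcal E$ the stock is $N^{1/2+o(1)}$, and Lemma 1(b) bounds the cost of the continuation by $N^{\alpha_k/2+o(1)}$. ∎

For the plans of [1], re-planning does not even improve the leading constant in the worst case.

**Theorem 3.** *For each $N$, take infima over all complexity distributions, arrival rates, horizons and finite price lists with distinct positive rates. Then both $\inf R_0/V^*$ and $\inf W_0/V^*$ equal*
$$1-\frac{1+o(1)}{\sqrt{2\pi N}}.$$
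*It suffices to consider the prices $1$ and $2$, with $P(X=1)=2/3$ and $P(X=2)=1/3$.*

*Proof of Theorems 2 and 3.* See Appendices B and C. ∎

Under smooth demand re-planning does help, but a loss can persist. Let $\chi(u)=r(u)-ur'(u)$, which increases strictly from $0$ to $r(u^*)$ on $(0,u^*]$. For $0<v<u^*$, define
$$G_v(Q)=\begin{cases}v/\chi^{-1}\big(\chi(v)/Q\big),&Q>\chi(v)/r(u^*),\\0,&\text{otherwise,}\end{cases}\qquad \zeta(v)=\int_{\mathbb R}\big[G_v(\Phi(y))-\Phi(y)\big]dy. \tag{4}$$

**Theorem 4.** *Under Assumption S,*
$$V^*-R_0=\Big(\tfrac12\rho\,|r''(\rho)|\,\zeta(\rho)^2+o(1)\Big)\log N,$$
*whereas the fluid rule $u=\min(n/\tau,u^*)$ loses $o(\log N)$.*

*Proof.* See Appendix D. ∎

## V. EXAMPLES & DISCUSSIONS

Consider exponential complexities with mean one, as in [1]. Then $r(u)=u\log(\lambda/u)$, $u^*=r(u^*)=\lambda/e$ and $\chi(u)=u$. Hence $G_v(Q)=Q\,\mathbf 1\{Q>v/u^*\}$. With $\xi=\Phi^{-1}(\rho/u^*)$, the coefficient in Theorem 4 is
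$$\tfrac12\big(\xi\Phi(\xi)+\phi(\xi)\big)^2>0.$$

| $\rho/u^*$ | $e/12$ (the load in [1]) | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| Coefficient of $\log N$ | $0.0086$ | $0.080$ | $0.88$ | $2.71$ |

The coefficient is small at the load used in [1] and grows without bound as $\rho\uparrow u^*$. At every scarce load, re-solving the exact stochastic plan is eventually worse than re-solving the fluid model.

We have used exact optimizers throughout because the integral equation printed in [1, Theorem 2] produces a different table. Its kernel accumulates demand from the running time, whereas the variational problem accumulates it from the time of planning. The difference is substantial.

**Proposition 1.** *Let complexities be exponential with mean one and let $\rho<\lambda/e$. If the solutions of that equation are read at the current stock and time, the expected revenue is at most $(1+o(1))N$, while $V^*\sim N\log(\lambda/\rho)$.*

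*Proof.* The kernel in [1] equals $-Q_n'/Q_n$ evaluated at the accumulated rate. The equation therefore gives the threshold $1-\log Q_n(H(\tau))$, where $H(\tau)$ is the rate accumulated by row $n$ over the last $\tau$ time units. So the posted rate is $H'=u^*Q$, with $Q=Q_n(H(\tau))$.

The function $Q_n$ is the survival function of a sum $S_n$ of $n$ unit exponentials. Thus $\int_0^\infty Q_n=n$ and $\int_0^\infty Q_n(1-Q_n)=\frac12E|S_n-S_n'|\le\sqrt{n/2}$, where $S_n'$ is an independent copy. It follows that
$$u^*\tau=\int_0^{H}\frac{dh}{Q_n}\le\int_0^H\Big(Q_n+\frac{2Q_n(1-Q_n)}{Q^2}\Big)dh\le N+\frac{\sqrt{2N}}{Q^2}.$$
For fixed $\delta>0$, every row thus posts a rate $O(N^{-1/4})$ while $u^*\tau\ge(1+\delta)N$. This period earns $o(N)$, and the remaining period earns at most $(1+\delta)N$. The value of $V^*$ follows from Appendix D. ∎

Theorems 2 and 3 concern exactly optimal plans. Far from a stockout, the advantage of opening with the high price is extremely small, so a nearly optimal plan may open differently. Our results do not exclude good policies built from such plans. They show that maximizing the value of the plan is an unsafe way to choose its first action.

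## VI. CONCLUSION

We have determined the loss caused by repeatedly optimizing a plan that has limited access to feedback. For a finite price list at a nondegenerate load, the order of the loss is set by the number of readings that the plan anticipates, even if the CSP actually reads the stock at every request. For smooth demand and plans without readings, the loss is at most logarithmic and its coefficient is explicit. Future directions include the leading constant in Theorem 2, a number of readings that grows with $N$, and several types of VMs.

## APPENDIX A: PROOF OF THEOREM 1

Constants may depend on the instance and on $k$, but not on the state. The value of $C$ may change from line to line.

### A. Deficits

Since $r(u)=au+c-d(u)$, the *deficit* $D=an+c\tau-(\text{expected revenue})$ of any policy started from $(n,\tau)$ is
$$D=E\Big[a\,n_{\rm end}+\int\big(c\,\mathbf 1\{n_s=0\}+d(u_s)\mathbf 1\{n_s>0\}\big)ds\Big]\ge0. \tag{5}$$
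We call the integral the *running cost*. Put $L_k(n,\tau)=an+c\tau-W_k(n,\tau)$. Choose $c_0\in(0,a]$ so small that every listed rate satisfies
$$c\ge c_0u,\qquad d(u)\ge c_0\max(u-\nu,\ \mu-u),\qquad d(u)\ge c_0(\nu-u)\ \text{ if }u>\mu. \tag{6}$$

Suppose that a deterministic curve has accumulated rate $h$, and let $Y\sim\mathrm{Poisson}(h)$ count the qualifying requests. Since $E(Y-n)^+=E\int u_s\mathbf 1\{n_s=0\}ds$, its expected running cost $D_1$ satisfies
$$D_1\ge c_0E(Y-n)^+,\qquad D_1\le\frac c\mu E(Y-n)^+\ \text{ if only $\mu$ and $\nu$ are used.} \tag{7}$$

Let $\Delta_t(y)$ be the distance from $y\in\mathbb R$ to $[\mu t,\nu t]$. For all $k$, $n$ and $t$,
$$c_0\Delta_t(n)\le L_k(n,t)\le C\big(\Delta_t(n)+\sqrt t\big). \tag{8}$$
Indeed, (5) and (6) give $D\ge c_0(n-\nu t)$ and $D\ge c_0(\mu t-E[\text{sales}])$. For the upper bound, mix $\mu$ and $\nu$ so that $h$ is the point of $[\mu t,\nu t]$ nearest to $n$. Then $D\le CE|Y-n|$.

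Now run the feedback rule of Theorem 1, formally allowing the stock to become negative. The process $Z=n-\rho\tau$ starts at $0$ and increases at speed $\rho$. It jumps down by one at rate $\nu>\rho$ when positive, and at rate $\mu<\rho$ otherwise. For small $\epsilon$, its generator therefore maps $\cosh(\epsilon Z)$ to at most $C-\delta\cosh(\epsilon Z)$, for some $\delta>0$. Hence $E|Z_{\rm end}|=O(1)$, and the deficit is at most $\max(a,c/\mu)E|Z_{\rm end}|$. This proves the second claim, and also
$$V^*=aN+cT-O(1).$$
The first claim now follows from parts (a) and (b) of the next lemma.

**Lemma 1.** *For each $k$ there are $C,K,n_0$ with the following properties. Put $w_0(n)=K$, and $w_k(n)=z_k(n)+K/z_k(n)$ for $k\ge1$. Call $(n,\tau)$ interior if*
$$n-\mu\tau\ge\sqrt n\log n\quad\text{and}\quad \nu\tau-n\ge w_k(n)\sqrt n. \tag{9}$$
*Then, for $n\ge n_0$:*

*(a) $L_k(n,\tau)\ge\ell_k(n)(1-C/\log n)$ for every $\tau$.*

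*(b) $L_k(n,\tau)\le\ell_k(n)(1+C/\log n)$ at interior states.*

*(c) At an interior state, every optimal $k$-look plan opens with a rate at most $\mu$.*

### B. The case $k=0$

By (5), a curve with accumulated rate $H$ has deficit
$$\int_0^H\frac{c(1-Q_n)+d(u)Q_n}{u}\,dh+\int_H^\infty aQ_n\,dh\ \ge\ I_n:=\int_0^\infty g(Q_n(h))\,dh.$$
Recall that $Q_n(h)=P(S_n>h)$, and extend it by $1$ for $h<0$. The $L^1$ Berry–Esseen theorem [15] gives $\int_{\mathbb R}|Q_n(n-y\sqrt n)-\Phi(y)|dy=O(n^{-1/2})$. Since $g$ is Lipschitz and $g(1)=0$, we obtain $I_n=\gamma\sqrt n+O(1)$. This proves (a).

The term $aQ$ attains the minimum in $g$ exactly on an interval $[0,Q_0]$ with $0<Q_0<1$. The rate $\nu$ attains it for all $Q$ near $1$. Consider the curve that uses a minimizing rate until $Q_n(h)=Q_0$. It has deficit $I_n$ and duration $\tau_n=n/\nu+O(\sqrt n)$, and it uses $\nu$ until $h=n-O(\sqrt n)$.

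At an interior state with $K$ large, $\tau\ge\tau_n$. Replace $\nu$ by $\mu$ on $[0,h_1]$, where $h_1=(\tau-\tau_n)\mu\nu/(\nu-\mu)$. The duration becomes $\tau$, and for large $n$,
$$n-h_1=\frac{\nu(n-\mu\tau)}{\nu-\mu}+O(\sqrt n)\ge\sqrt n\log n.$$
The added deficit is at most $(c/\mu)h_1(1-Q_n(h_1))=o(1)$. This proves (b).

By (5) and (6), a curve using only rates above $\mu$ has deficit at least $c_0(\nu\tau-n)\ge c_0K\sqrt n$. For $K>\gamma/c_0$ and large $n$ it is not optimal. This proves (c).

### C. The induction step

Let $k\ge1$. Write $z=z_k(n)$, $f=\ell_{k-1}$, $x_0=\kappa z\sqrt n$ and $\ell=\ell_k(n)=f(x_0)$. Then
$$z^2\asymp\log n,\qquad \ell\asymp\sqrt n\,e^{-z^2/2},\qquad \ell\le n^{1/4+o(1)}.$$
The chain rule applied to (3) shows that $yf'(y)/f(y)\to\alpha_{k-1}>0$ and that $y^2f''(y)/f(y)$ is bounded as $y\to\infty$.

Describe a first stage by its length $s$, the time $t=\tau-s$ that it leaves, and the quantities $h,Y,D_1$ above. Put $x=n-h$, and define the two margins
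$$m_1=\nu t-x,\qquad m_2=x-\mu t,\qquad m_i=(z+\theta_i/z)\sqrt n.$$
With $\bar\theta=(\mu\theta_1+\nu\theta_2)/(\mu+\nu)$, we have
$$x=\frac{\mu m_1+\nu m_2}{\nu-\mu}=x_0\Big(1+\frac{\bar\theta}{z^2}\Big),\qquad \Delta:=\Delta_t(n-Y)=(h-Y-m_1)^++(Y-h-m_2)^+.$$

We use two elementary estimates. Suppose that $|h-n|=O(z\sqrt n)$ and $1\le w=O(z)$. By Stirling's formula, $P(Y=j)\sim n^{-1/2}\phi((j-h)/\sqrt n)$ uniformly for $|j-h|\le n^{0.6}$. The remaining tails are smaller than every power of $n$. Hence
$$P(|Y-h|>w\sqrt n)\le Ce^{-w^2/2},\qquad E\big(\pm(Y-h)-w\sqrt n\big)^+\asymp\frac{\sqrt n}{w^2}e^{-w^2/2}. \tag{10}$$

Next, suppose that $x\asymp x_0$, and that $n-Y\asymp x_0$ on an event $\mathcal F$ of probability $1-n^{-\Omega(1)}$. Expand $f$ to second order at $x$. The linear term is negligible because $|E[Y-h;\mathcal F]|\le\sqrt{hP(\mathcal F^c)}$. The quadratic term has relative size $O(h/x^2)$. Thus
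$$E[f(n-Y);\mathcal F]=f(x)\big(1+O(z^{-2})\big). \tag{11}$$

*Step 1: stages with bounded $\theta_i$.* Suppose that $\theta_1,\theta_2=O(1)$, so that $t\asymp x_0$. Let
$$\mathcal E=\{\mu t+n^{1/3}\le n-Y\le\nu t-n^{1/3}\}.$$
On $\mathcal E$ we have $n-Y\asymp x_0$, and for large $n$ the state $(n-Y,t)$ is interior for any fixed number of looks. By (10), $P(\mathcal E^c)=O(\ell/\sqrt n)$ and $E\Delta=O(\ell/z^2)$. So (8) gives, for every $j$,
$$E\big[L_j((n-Y)^+,t);\mathcal E^c\big]\le C\big(E\Delta+\sqrt t\,P(\mathcal E^c)\big)=O(\ell/z^2). \tag{12}$$

*Step 2: proof of (b).* Use $\mu$ for time $(\nu\tau-n-z\sqrt n)/(\nu-\mu)$, and then $\nu$ for time $(n-\mu\tau-z\sqrt n)/(\nu-\mu)$. Both durations are nonnegative by (9), whatever $K\ge0$ is, and they give $\theta_1=\theta_2=0$.

By (7), $D_1\le CE\Delta=O(\ell/z^2)$. On $\mathcal E$, apply (b) for $k-1$ together with (11). Off $\mathcal E$, apply (12). The total deficit is at most $\ell(1+C/z^2)$, where $C$ does not depend on $K$.

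*Step 3: proof of (a).* Take any $\tau$ and any $k$-look plan with deficit $D\le2\ell$; other plans already satisfy the bound. We have
$$D\ge D_1+EL_{k-1}((n-Y)^+,t).$$
Since $\Delta=\Delta_t((n-Y)^+)+(Y-n)^+$, (7) and (8) give $D\ge c_0E\Delta$. In particular, $h-n\le2\ell/c_0$.

Suppose that $x>Mx_0$ for a constant $M\ge1$. By Chebyshev's inequality, $n-Y\ge Mx_0/2$ with probability at least $1/2$. Part (a) for $k-1$ then gives $D\ge f(Mx_0/2)/4$, which exceeds $2\ell$ if $M$ is large. Hence $|h-n|\le Mx_0$, and (10) applies.

If some $m_i\le z\sqrt n/2$, then (10) gives $E\Delta=\Omega(\sqrt n\,z^{-2}e^{-z^2/8})$. This is of larger order than $\ell$, a contradiction. Therefore
$$z\sqrt n/2<m_i=O(z\sqrt n),\qquad x_0/2\le x\le Mx_0.$$

On $\mathcal F=\{|Y-h|\le z\sqrt n/4\}$ we have $\Delta=0$ and $n-Y\in[x/2,3x/2]$. Apply (a) for $k-1$ and (11) on $\mathcal F$, apply (8) off $\mathcal F$, and apply (7) to half of $D_1$. This yields
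$$D\ge f(x)-C\ell/z^2+\tfrac12D_1+\tfrac12c_0E\Delta.$$

On $[x_0/2,Mx_0]$ we have $f'\asymp\ell/x_0$. Hence $f(x)\ge\ell+(\ell/z^2)\psi(\bar\theta)$, where $\psi(\theta)=\min(c_1\theta,C_1\theta)$ for constants $0<c_1\le C_1$. By concavity,
$$\psi(\bar\theta)\ge\frac{\mu\psi(\theta_1)+\nu\psi(\theta_2)}{\mu+\nu}.$$
If $\theta_i<0$, then $|\theta_i|<z^2/2$, so $(z+\theta_i/z)^2\le z^2-|\theta_i|$. By (10), the corresponding term of $E\Delta$ is at least $c_2(\ell/z^2)e^{|\theta_i|/2}$. This exponential dominates the negative linear term in $\psi$, up to an additive constant. Consequently, for some $c_3>0$,
$$D\ge\ell+\tfrac12D_1+\frac\ell{z^2}\big(c_3|\theta_1|+c_3|\theta_2|-C\big). \tag{13}$$
This proves (a).

*Step 4: proof of (c).* By Step 2 and (13), every optimal plan at an interior state satisfies
$$|\theta_1|,|\theta_2|\le M',\qquad D_1=O(\ell/z^2), \tag{14}$$
where $M'$ does not depend on $K$. Set $K=M'+1$. If the first stage used only rates above $\mu$, then (6) would give $D_1\ge c_0(\nu s-h)$, and hence
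$$m_1=(\nu\tau-n)-(\nu s-h)\ge(z+K/z)\sqrt n-D_1/c_0.$$
This means $\theta_1\ge K-o(1)$, contradicting (14). The first stage therefore uses a rate at most $\mu$, and it opens with its smallest rate. ∎

## APPENDIX B: PROOF OF THEOREM 2

### A. Upper bound

We show that $R_k\ge W_k$ for any finite list, by the classical argument for open-loop feedback [3]. Extending or truncating a plan shows that $W_k(n,\cdot)$ is nondecreasing and Lipschitz.

An optimal plan holds its opening rate $u$ for a positive time. After any shorter time $\delta$, its remainder is a feasible $k$-look plan for the state reached. Letting $\delta\downarrow0$ gives, for $n\ge1$ and almost every $\tau$,
$$\partial_\tau W_k(n,\tau)\le r(u)-u\big[W_k(n,\tau)-W_k(n-1,\tau)\big].$$
Dynkin's formula under $\Pi_k$ gives $R_k\ge W_k$, and Theorem 1 applies.

### B. Lower bound

Let $p_\mu$ and $p_\nu$ be the prices with rates $\mu$ and $\nu$. Let $U$ count the sales to requests with $X<p_\nu$. Since $EU=E\int(u_s-\nu)^+\mathbf 1\{n_s>0\}ds$, (5) and (6) give
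$$D\ge c_0E[n_{\rm end}+U].$$
Put $T_1=(N-\mu T)/(\nu-\mu)$, so that $T_1\asymp N$ and $T_1<T$. Let $B$ be a standard Brownian motion.

**Lemma 2.** *Fix $\epsilon\in(0,1/2)$ and $n_0$, and let $0\le w=O(\sqrt{\log N})$. Suppose that a policy posts a rate at most $\mu$ whenever $n_0\le n\le N$, $n-\mu\tau\ge\sqrt n\log n$ and $\nu\tau-n\ge w\sqrt n$. Then*
$$E[n_{\rm end}+U]\ge\sqrt{\nu T_1}\;E\sup_{\epsilon\le s\le1-\epsilon}(B_s-w\sqrt s)^+-O(\log^2N).$$

*Proof.* Choose a constant $\mu'\in(\mu,\rho)$ with $(N-\mu'T)/(\nu-\mu')\ge(1-\epsilon)T_1$. For $\epsilon T_1\le\tau\le T$, define the barrier
$$\beta(\tau)=\min\{\nu\tau-w\sqrt{\nu\tau},\ N-\mu'(T-\tau)\}.$$
The first term is the minimum when $\tau\le(1-\epsilon)T_1$. For large $N$, the slope of $\beta$ is at least $\mu'$, and $\beta(\tau)-\mu\tau=\Omega(N)$. So the policy posts a rate at most $\mu$ whenever the shortfall $\beta(\tau)-n$ lies in $[0,1+\log^2N]$.

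Let $\mathcal G$ be the event that, for all $s$, every subinterval of the horizon of length $s$ contains at most $\mu's+\log^2N$ requests with $X\ge p_\mu$. The exponential maximal inequality and a union bound over integer starting times give $P(\mathcal G^c)\le e^{-\Omega(\log^2N)}$.

The shortfall is initially nonpositive and increases only by unit jumps. Each positive excursion therefore starts at height at most $1$. Until the shortfall exceeds $1+\log^2N$, all further sales in that excursion go to requests with $X\ge p_\mu$. Meanwhile the barrier falls at speed at least $\mu'$. On $\mathcal G$, the shortfall can therefore never exceed $1+\log^2N$.

Let $A(\tau)$ count the requests with $X\ge p_\nu$ in the last $\tau$ time units. At most $A(\tau)+U$ sales occur in that period. Hence on $\mathcal G$, simultaneously for all $\tau\in[\epsilon T_1,(1-\epsilon)T_1]$,
$$n_{\rm end}+U\ge\nu\tau-A(\tau)-w\sqrt{\nu\tau}-1-\log^2N.$$
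The right side is at most $\nu T$, so $\mathcal G^c$ contributes only $o(1)$ to the expectation.

Finally, $A$ is a Poisson process of rate $\nu$. By the Komlós–Major–Tusnády theorem [16], it can be coupled with $B$ so that $E\sup_{\tau\le T}|\nu\tau-A(\tau)-B_{\nu\tau}|=O(\log N)$. Brownian scaling completes the proof. ∎

By Lemma 1(c), $\Pi_k$ satisfies the hypothesis with $w=w_k(N)$ for large $N$. Take $\epsilon=1/4$. For $k=0$, $w$ is constant, and we obtain $D=\Omega(\sqrt N)$.

For $k\ge1$, write $z=z_k(N)$, so that $w=z+K/z$. Pickands' theorem [17], applied to the stationary Ornstein–Uhlenbeck process $e^{-t/2}B_{e^t}$, states that
$$P\Big(\sup_{1/4\le s\le3/4}B_s/\sqrt s>y\Big)\sim\frac{\log3}{2}\,y\,\phi(y)\qquad(y\to\infty).$$
For $y=w+1/z$, this probability is $\Omega(ze^{-z^2/2})$. On this event, the supremum in Lemma 2 is at least $1/(2z)$. Therefore
$$D=\Omega\big(\sqrt N e^{-z^2/2}\big)=\Omega(\omega_k(N)).$$
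Loss and deficit differ by $O(1)$, which proves the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 3

The guarantee is the Poisson form of the one in [7], and we include its short proof. Take any policy with expected revenue $V$. Post the prices from high to low, each for the expected time that this policy posts it while in stock. This curve has accumulated rate $H\le N$ and satisfies $\int_0^Hp(h)dh=V$. Both factors in (1) are nonincreasing, so Chebyshev's integral inequality gives
$$R_0\ge W_0\ge\frac VH\int_0^HQ_N\ge\frac VN\int_0^NQ_N=V\Big(1-\frac{N^Ne^{-N}}{N!}\Big).$$
By Stirling's formula, $N^Ne^{-N}/N!\sim1/\sqrt{2\pi N}$.

For the converse, take the two-point example with $\lambda=1$ and $1/3<\rho<1$. Assumption L holds with $\mu=1/3$, $\nu=1$ and $a=c=1/2$. Consider the plan that posts price $2$ for time $s$ and price $1$ afterwards. By (1), the derivative of its revenue with respect to $s$ is
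$$\tfrac13Q_n(s/3)-\tfrac23Q_n(\tau-2s/3).$$
This is strictly decreasing in $s$. So the optimal plan is unique, and it opens with price $2$ exactly when $Q_n(\tau)<1/2$.

By the central limit theorem, Lemma 2 applies for every fixed $w>0$. Here $U=0$ and $D\ge\frac12En_{\rm end}$. Let $N\to\infty$ and then $w,\epsilon\downarrow0$. Since $E\sup_{s\le1}B_s=\sqrt{2/\pi}$, we get
$$V^*-R_0\ge(1-o(1))\sqrt{T_1/(2\pi)}.$$
Now $T_1=(3N-T)/2$ and $V^*\le(N+T)/2$, so
$$\liminf_{N\to\infty}\sqrt{2\pi N}\Big(1-\frac{R_0}{V^*}\Big)\ge\frac{\sqrt{(3-1/\rho)/2}}{(1+1/\rho)/2}.$$
The right side tends to $1$ as $\rho\uparrow1$. Since $W_0\le R_0$, both claims follow. ∎

## APPENDIX D: PROOF OF THEOREM 4

### A. The opening rate

Fix $v\in(0,u^*)$ and let $\Lambda(Q)=\sup_{u>0}(Qr(u)-\chi(v))^+/u$. Every curve, with accumulated rate $H_s$ at time $s$, satisfies
$$\text{revenue}-\chi(v)\tau=\int_0^\tau\big[r(u_s)Q_n(H_s)-\chi(v)\big]ds\le\int_0^\infty\Lambda(Q_n(h))\,dh.$$
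The derivative of $(Qr(u)-\chi(v))/u$ has the sign of $\chi(v)-Q\chi(u)$. Equality therefore holds exactly for the curve that posts $\chi^{-1}(\chi(v)/Q_n(h))$ and ends when $Q_n(h)=\chi(v)/r(u^*)$. This curve opens at rate $v$, and its duration is
$$\tau_n(v)=\frac1v\int_0^\infty G_v(Q_n(h))\,dh.$$
The function $\tau_n$ is continuous and decreases strictly from $\infty$ to $0$. Hence the optimal plan at $(n,\tau)$ is unique up to null sets, and its opening rate solves $\tau_n(v)=\tau$.

For $v$ in a compact subset of $(0,u^*)$, the function $G_v$ takes values in $[0,1]$, vanishes near $0$, and is Lipschitz near $1$ with $G_v(1)=1$. Thus $|G_v(Q)-Q|\le CQ(1-Q)$. At $Q=Q_n(n-y\sqrt n)$, this is at most $C/(1+y^2)$ by Chebyshev's inequality. The central limit theorem and dominated convergence, along any convergent sequence of values of $v$, now give
$$v\tau_n(v)-n=\int_0^\infty\big[G_v(Q_n)-Q_n\big]dh=\sqrt n\,\big(\zeta(v)+o(1)\big)$$
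locally uniformly, with $\zeta$ continuous. Write $x=n/\tau$. Since $\tau_n$ is monotone, the opening rate satisfies
$$v=x+\big(\zeta(x)+o(1)\big)\sqrt{x/\tau}\qquad(\tau\to\infty), \tag{15}$$
uniformly for $x$ near $\rho$.

### B. Comparison with the fluid value

We follow the usual martingale analysis of fluid re-solving, as in [9], while keeping track of the constants. Let $\bar r(x)=r(\min(x,u^*))$ and $\Psi(n,\tau)=\tau\bar r(n/\tau)$. By Dynkin's formula, the *gap* $\Psi(N,T)-(\text{expected revenue})$ of any policy equals $E\int_0^T\Gamma\,d\tau$. Here $\Gamma=0$ when $n=0$, and otherwise
$$\Gamma=\big[\bar r(x)+\bar r'(x)(u-x)-r(u)\big]+u\big[\Psi(n,\tau)-\Psi(n-1,\tau)-\bar r'(x)\big].$$
Both brackets are nonnegative by concavity. As $x,u\to\rho$ and $\tau\to\infty$,
$$\Gamma=\big(\tfrac12|r''(\rho)|+o(1)\big)\big[(u-x)^2+\rho/\tau\big].$$

Put $b=\rho|r''(\rho)|/2$ and fix $\epsilon>0$. There are $\delta>0$ and $\tau_0$ such that, whenever $|x-\rho|\le\delta$ and $\tau\ge\tau_0$,
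$$\tau\Gamma\ge b-\epsilon\ \text{ for every }u,\qquad \big|\tau\Gamma-b(1+\zeta(\rho)^2)\big|\le\epsilon\ \text{ under }\Pi_0. \tag{16}$$
The second statement uses (15). For the first, note that the first bracket is bounded away from zero when $u$ is bounded away from $x$.

Under $\Pi_0$, let $\sigma$ be the remaining time when $|x-\rho|>\delta$ or $\tau=\tau_0$ first occurs. Before then,
$$dx=\frac{x-u}{\tau}\,dt-\frac{d\mathcal M}{\tau},$$
where $\mathcal M$ is the compensated sales process. By (15), the total drift is $O(\tau_0^{-1/2})$, which is below $\delta/2$ if $\tau_0$ is large. Up to remaining time $\tau\geq\tau_0$, the martingale term has jumps at most $1/\tau$ and predictable variation at most $\lambda/\tau$. Bernstein's martingale inequality gives $P(\sigma>\tau)\le2e^{-\Omega(\tau)}$.

The period after $\sigma$ thus contributes at most $r(u^*)E\sigma=O(1)$ to the gap. Integrating (16) and letting $\epsilon\downarrow0$ gives
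$$\Psi(N,T)-R_0=\big(b(1+\zeta(\rho)^2)+o(1)\big)\log N. \tag{17}$$
The same argument, with $0$ in place of $\zeta$, shows that the fluid rule has gap $(b+o(1))\log N$.

It remains to show that no policy has an asymptotically smaller gap. Consider a policy with gap $O(\log N)$, and let $x_\tau$ be its value of $x$ at remaining time $\tau$. Bound its revenue before that moment by the tangent to $r$ at $\rho$, and its revenue afterwards by $\Psi$. The gap is then at least
$$\tau E\big[r(\rho)+r'(\rho)(x_\tau-\rho)-\bar r(x_\tau)\big]\ge c_\delta\,\tau\,P(|x_\tau-\rho|>\delta),$$
for some $c_\delta>0$. This probability is therefore $o(1)$, uniformly for $\tau\ge\log^2N$. By (16), the gap is at least $(b-\epsilon-o(1))\log N$. Hence
$$\Psi(N,T)-V^*=(b+o(1))\log N.$$
Subtracting this from (17), and from the gap of the fluid rule, proves both claims. ∎
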